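# Sharp bounds for discrepancies of codes of polynomial size in the Hamming space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barg and Skriganov showed by random choice that the $n$-dimensional Hamming space contains $N$-point codes with ball $L_p$-discrepancy $O(\sqrt{pN})$ and $L_\infty$-discrepancy $O(\sqrt{nN})$. We prove matching lower bounds for codes of polynomial size. Let $N\le n^A$ with $n$ large, and let $\sqrt n/A\le |n-2t|\le A\sqrt n$. For all $1\le p\le\infty$, the $L_p$-discrepancy of every code with respect to the balls of the single radius $t$ is at least $c_A\sqrt{N\min(p,n,N)}$. The restriction on the size is necessary: for superpolynomial $N\le 2^{n-1}$ the least $L_\infty$-discrepancy is $o(\sqrt{nN})$.

## 1. Introduction

### 1.1. Basic definitions

We write the binary Hamming space as $\mathcal X_n=\{-1,1\}^n$. The ball with center $y$ and radius $t$ is then $B(y,t)=\{z:\langle z,y\rangle\ge n-2t\}$. The local discrepancy of an $N$-point code $Z_N$ is
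$$D(Z_N,y,t)=|B(y,t)\cap Z_N|-N2^{-n}|B(y,t)|.$$
Let $\|\cdot\|_p$ be the norm with respect to the uniform probability measure on the centers. Following [4], for nonnegative weights $G=(g_0,\dots,g_{n-1})$ with sum $1$ and a set of radii $I$ we put
$$D_p(G,Z_N)=\Big(\sum_t g_t\|D(Z_N,\cdot,t)\|_p^p\Big)^{1/p},\qquad D_\infty(I,Z_N)=\max_{t\in I}\|D(Z_N,\cdot,t)\|_\infty .$$
Their minima over all $N$-point codes are denoted by $D_p(G,n,N)$ and $D_\infty(I,n,N)$.

We use $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. The form $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. To restrict a vector to a set of coordinates means to replace its other coordinates by zeros.

### 1.2. Earlier results

Barg and Skriganov [4, Theorems 2.2 and 2.4] proved that for $N\le2^{n-1}$ and $1\le p<\infty$
$$D_p(G,n,N)\le 2\sqrt{(p+1)N},\qquad D_\infty(I,n,N)\le 8\sqrt{(n+1)N}.\tag{1}$$
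The lower bound discussed there is due to Barg [3]. It concerns $p=2$ and uniform weights, and has order $n^{-3/4}\sqrt N$. Later work includes exact minimizers of quadratic discrepancy [17] and uniform estimates for the number of points of a random linear code in a ball [9].

A lower bound for quadratic discrepancy cannot exceed the order $\sqrt N$, so it does not decide whether the factors $\sqrt p$ and $\sqrt n$ in (1) are needed. The classical lower bounds for caps and half-spaces [6, 8] treat a fixed dimension.

The problem also occurs in derandomization, where balls appear as signed majorities; see [10] for constructions. For parity tests in place of balls, the analogous lower bound on the size of a sample with error $\varepsilon$ has order $n/(\varepsilon^2\log(1/\varepsilon))$ [1], a logarithm short of random choice.

In this paper we show that for $n\le N\le n^{O(1)}$ both factors are needed, with no logarithmic loss. This holds already for one radius at distance of order $\sqrt n$ from $n/2$. We also show that, among the sizes $n\le N\le 2^{n-1}$, the polynomial ones are exactly those for which the second bound in (1), taken over all radii, has the right order.

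Our proof averages the local discrepancy over random centers adapted to the code. It borrows the signs of correlated Gaussian variables from proofs of Grothendieck's inequality (see [2]), integration by parts from Stein's method [15], and the iterated noncommutative Khintchine inequality from [11, 12]. As in [1], tensor powers serve to make the code points nearly orthogonal.

## 2. Bounds on $D_p(G,n,N)$

Fix $A\ge4$. We call a radius $t$ *admissible* if $\sqrt n/A\le|n-2t|\le A\sqrt n$.

**Theorem 2.1.** *There are $c_A>0$ and $n_A$ with the following property. Let $n\ge n_A$ and $1\le N\le n^A$, and let $t$ be admissible. Then every code $Z_N$, with repeated points allowed, satisfies*
$$\|D(Z_N,\cdot,t)\|_p\ge c_A\sqrt{N\min(p,n,N)},\qquad 1\le p\le\infty .$$

Together with (1) and the trivial bound $|D|\le N$, this determines the extremal discrepancies.

**Corollary 2.2.** *Let $n$ be large and $1\le N\le n^A$. Suppose that the admissible radii have total $G$-weight at least $1/A$, and that $I$ contains an admissible radius. Then, with constants depending only on $A$,*
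$$D_p(G,n,N)\asymp\sqrt{N\min(p,n,N)}\quad(1\le p<\infty),\qquad D_\infty(I,n,N)\asymp\sqrt{N\min(n,N)}.$$

*Remark 2.1.* Some restriction on the radius is needed on both sides. For odd $n$, antipodal codes have zero discrepancy at $t=(n-1)/2$ [4, Theorem 3.1]. At $t=0$, every code without repeated points has discrepancy at most $1$.

*Remark 2.2.* Let $n^{-A}\le\varepsilon<c_{2A+1}$. Apply the theorem with $2A+1$ in place of $A$. It shows that the smallest sample reproducing the relative volume of all balls of one admissible radius to within $\varepsilon$ has size $\asymp n/\varepsilon^2$.

In the rest of this section $Z=Z_N$, $D=D(Z,\cdot,t)$, and $n$ is large. The constant $c>0$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $A$ and on an auxiliary integer $k$. The values of $k$ that we use are bounded in terms of $A$.

For a function $F$ of $\lambda$ put
$$\mathcal I[F]=\frac1\pi\int_0^{\pi/2}\operatorname{Im}\big(e^{-\mathrm i\lambda(n-2t-1)}F(\lambda)\big)\frac{d\lambda}{\sin\lambda}.$$
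For odd $m$ we have $\int_0^{\pi/2}\frac{\sin m\lambda}{\sin\lambda}\,d\lambda=\frac\pi2\operatorname{sgn}m$. Hence
$$\mathbf 1_{B(y,t)}(z)=\tfrac12+\mathcal I\big[e^{\mathrm i\lambda\langle z,y\rangle}\big].\tag{2}$$
Write $y^S=\prod_{i\in S}y_i$. For $|S|=j\ge1$, the coefficient of $z^Sy^S$ in (2) is $n^{-j/2}\kappa_j$, where
$$\kappa_j=\mathcal I\big[(\mathrm i\sqrt n\tan\lambda)^j\cos^n\lambda\big].\tag{3}$$

Let $s=(n-2t)/\sqrt n$. The substitution $\xi=\lambda\sqrt n$ and dominated convergence give
$$\kappa_j=(2\pi)^{-1/2}He_{j-1}(s)e^{-s^2/2}+o(1)$$
for fixed $j$, uniformly in $|s|\le A$. Here $He_j$ are the Hermite polynomials, with $He_1(s)=s$ and $He_{j+1}=sHe_j-jHe_{j-1}$. Consecutive ones have no common zero, so $He_{j-1}$ and $He_{j+1}$ have no common zero other than $0$. Thus, for admissible $t$,
$$|\kappa_2|\gtrsim1,\qquad \max(|\kappa_j|,|\kappa_{j+2}|)\gtrsim1 .\tag{4}$$

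### 2.1. The case $p=1$

By (4), choose an even $k\ge2A+2$ with $|\kappa_k|\gtrsim1$. Let $D^{(j)}$ be the part of degree $j$ in the Walsh expansion of $D$, and put
$$\mathcal E=n^{-k}\sum_{z,x\in Z}\langle z,x\rangle^k\ge N,\qquad \mathcal W_j=\sum_{|S|=j}\Big(\sum_{z\in Z}z^S\Big)^2 .$$
Then $\|D^{(j)}\|_2^2=n^{-j}\kappa_j^2\mathcal W_j$.

For $j\ge k$ we have $j!\,\mathcal W_j\le\sum_{z,x}\langle z,x\rangle^j\le n^j\mathcal E$. Parseval's identity gives $n^{-j}\kappa_j^2\le\binom nj^{-1}\le(j/n)^j$. Therefore $\|D^{(j)}\|_2^2\le e^j\mathcal E$ for $j\ge k$.

On the other hand, $k!\,\mathcal W_k=\sum_{z,x}P_k(\langle z,x\rangle)$, where $P_0=1$, $P_1(u)=u$ and $P_{j+1}=uP_j-j(n-j+1)P_{j-1}$. This recurrence shows that $P_k(u)\ge u^k/2-O(n^{k/2})$. Since $N^2n^{-k/2}=o(N)$, we obtain $\|D^{(k)}\|_2^2\gtrsim\mathcal E$.

Let $T$ be the noise operator that multiplies the part of degree $j$ by $4^{-j}$. It is a contraction in $L_1$. Put $F=\prod_{j=0}^{k-1}(T-4^{-j})\,TD$. This function has no terms of degree less than $k$, and
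$$\|F\|_1\le2^k\|D\|_1,\qquad \|F\|_2^2\gtrsim\mathcal E .$$
The hypercontractive inequality $\|F\|_4^2\le\sum_j3^j\|F^{(j)}\|_2^2$ [13, Ch. 9] gives $\|F\|_4^2\le\sum_j(3e/16)^j\mathcal E\lesssim\mathcal E$. By Hölder's inequality, $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\gtrsim\sqrt N$.

This proves Theorem 2.1 for $1\le p\le2$, and for all $p$ if $N=1$.

### 2.2. The case $2\le p\le\infty$

Put $\nu=\min(n,N)$. By monotonicity of the norms we may assume that $2\le p\le\nu$. Let $K\ge256$ be a large constant, to be chosen in terms of $A$. The implied constants below do not depend on $K$. Put $L=KN/\nu$, so that $K\le L\le n^A$ for large $n$. We may assume that $\|D\|_p\le\sqrt{pN/K}$, that is,
$$\sqrt{\nu/p}\,\|D\|_p\le N/\sqrt L .\tag{5}$$

We first define a family of random centers. We use it to deduce from (5) that the code is nearly isotropic and has no large clusters. We then choose the centers so that half of the points each contribute an amount of order $\sqrt{p/N}$, all with the same sign.

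**Random centers.** Fix $k\ge0$. Assign each coordinate, independently and uniformly, to one of $k+3$ blocks $\Delta_0,\Delta_1,\dots,\Delta_k,\Delta',\Delta''$. Let $\vartheta$ be an independent uniform point of $[-1,1]^n$. For $1\le l\le k$, let $\theta_l$ be its restriction to $\Delta_l$. Let $C$ be a real $n\times n$ matrix, possibly depending on the blocks and on $\vartheta$, such that always
$$\|C\|\le\tfrac14\sqrt{p/\nu},\qquad\operatorname{rank}C\le\nu .\tag{6}$$

Given these data, take jointly Gaussian vectors $\eta'\in\mathbb R^{\Delta'}$ and $\eta''\in\mathbb R^{\Delta''}$, each standard, with $\mathbb E\eta'_i\eta''_j=C_{ij}$. For $\epsilon\in\{0,1\}^k$ let $y^\epsilon$ equal $\operatorname{sgn}\eta'$ on $\Delta'$ and $\operatorname{sgn}\eta''$ on $\Delta''$. Its other coordinates are conditionally independent signs, with mean $0$ on $\Delta_0$ and mean $\epsilon_l\vartheta_i$ for $i\in\Delta_l$. Define
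$$\Lambda(C)=\sum_{\epsilon}(-1)^{k-\sum_l\epsilon_l}\,\mathbb E D(y^\epsilon).$$

**Lemma 2.3.** *Under (6), $|\Lambda(C)|\le2^ke\|D\|_p$.*

*Proof.* Let $\mathbb E_0$ be the expectation for $C=0$. In that case $y^\epsilon$ is uniform. Let $\Xi$ be the conditional density of $(\eta',\eta'')$ with respect to the standard Gaussian measure, and let $\alpha=1/(p-1)$.

The covariance eigenvalues other than $1$ are $1\pm\sigma_i$, where $\sigma_i$ are the singular values of the $\Delta'\times\Delta''$ submatrix of $C$. By (6), $\sigma_i\le1/4$ and $\sum\sigma_i^2\le p/16$. A Gaussian integration gives, conditionally on the blocks and $\vartheta$,
$$\mathbb E_0\,\Xi^{1+\alpha}=\prod_i(1-\sigma_i^2)^{-\alpha/2}(1-\alpha^2\sigma_i^2)^{-1/2}\le\exp\Big(2\alpha\sum_i\sigma_i^2\Big)\le e .$$
Now apply Hölder's inequality to $\mathbb ED(y^\epsilon)=\mathbb E_0[\Xi D(y^\epsilon)]$. ∎

Next we compute $\Lambda(C)$. Fix $z\in Z$ and $\lambda$, and put $\xi=\lambda\sqrt n$ and $\hat z=z/\sqrt n$. Let $z',z''$ be the restrictions of $\hat z$ to $\Delta',\Delta''$. Set
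$$f_l(\theta)=\prod_{i\in\Delta_l}(\cos\lambda+\mathrm i z_i\theta_i\sin\lambda),\qquad \Phi(C)=\mathbb E[\chi'\chi'']-\mathbb E\chi'\,\mathbb E\chi''.$$
Here $\chi'=\exp(\mathrm i\lambda\sum_{i\in\Delta'}z_i\operatorname{sgn}\eta'_i)$, the variable $\chi''$ is defined similarly, and the expectations are over $\eta',\eta''$. Since $\Lambda(0)=0$, formula (2) gives
$$\Lambda(C)=\sum_{z\in Z}\mathcal I[F_z],\qquad F_z(\lambda)=\mathbb E\Big[\cos^{|\Delta_0|}\!\lambda\ \prod_{l=1}^k\big(f_l(\theta_l)-f_l(0)\big)\,\Phi(C)\Big].\tag{7}$$
Note that $\mathbb E\cos^{|\Delta_0|}\lambda\le e^{-c\xi^2}$.

Expansion in Hermite polynomials gives $\Phi(C)=\sum_{m\ge1}\langle\chi'_m,C^{\otimes m}\chi''_m\rangle$. The coefficient tensors satisfy $\sum_{m\ge1}|\chi'_m|^2=\operatorname{Var}\chi'\le\xi^2$, and likewise for $\chi''$. Hence $\Phi$ extends holomorphically to complex matrices with $\|C\|<1$, and
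$$|\Phi(C)|\le\xi^2\|C\|,\qquad|\Phi(C)-\Phi_1(C)|\le\xi^2\|C\|^2.\tag{8}$$
Here $\Phi_1$ is the linear term. Since $\mathbb E|\eta_i'|=\sqrt{2/\pi}$, it equals
$$\Phi_1(C)=\tfrac2\pi(\mathrm i\sqrt n\tan\lambda)^2\cos^{|\Delta'|+|\Delta''|}\!\lambda\ \langle z',Cz''\rangle .\tag{9}$$

**Isotropy.** Let $Q$ be the spectral projection of $\sum_z\hat z\hat z^T$ onto the eigenvalues greater than $L$. Put
$$u_z=(1-Q)\hat z,\qquad a_{zx}=\langle u_z,u_x\rangle=\langle\hat z,u_x\rangle .$$
Then $|u_z|\le1$ and $\|\sum_zu_zu_z^T\|\le L$.

**Lemma 2.4.** *We have $|u_z|^2\ge1/2$ for all but $O(NL^{-1/4})$ points $z\in Z$.*

*Proof.* Take $k=0$ and $C=\tau Q$, where $\tau=L^{-1/4}\sqrt{p/\nu}$. We have $\mathbb E\langle z',Qz''\rangle=(|Q\hat z|^2-\operatorname{tr}Q/n)/9$. Thus (3) and (7)–(9) give
$$\Lambda(C)=\frac{2\tau\kappa_2}{9\pi}\Big(\sum_z|Q\hat z|^2-\frac Nn\operatorname{tr}Q\Big)+O(\tau^2N).$$
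Also $\sum_z|Q\hat z|^2\ge L\operatorname{tr}Q\ge2(N/n)\operatorname{tr}Q$. Lemma 2.3, (4) and (5) now imply $\sum_z|Q\hat z|^2\lesssim NL^{-1/4}$, which proves the claim. ∎

**The main inequality.** Put $\mu_h(x)=\sum_{z\in Z}|a_{zx}|^h$. This is nonincreasing in $h$, and $\mu_2(x)\le L$. For an integer $h\ge2A$ and $1\le\mu\le L$, call $Y\subset Z$ *$(h,\mu)$-sparse* if $\mu_h(x)\le\mu$ for all $x\in Y$. For such a set and any complex numbers $c_x$,
$$\Big|\sum_{x\in Y}c_xu_x^{\otimes m}\Big|\le\begin{cases}\sqrt L\,|c|,&m\ge1,\\ \sqrt\mu\,|c|,&m\ge h.\end{cases}\tag{10}$$
Indeed, the Gram matrix is $(a_{xx'}^m)$. The second bound follows from its absolute row sums. The first is clear for $m=1$. It persists for larger $m$ because entrywise multiplication by a positive semidefinite matrix with diagonal at most $1$ does not increase the norm.

By duality, (10) gives
$$\sum_{x\in Y}a_{zx}^{2h}\le\mu\qquad\text{for every }z\in Z.\tag{11}$$

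Let $k=2j$ with $j\ge4h$ and $|\kappa_{k+2}|\gtrsim1$. Let $b$ be a real positive semidefinite $Y\times Y$ matrix with $\|b\|\le1$. Put $U_z=u_z^{\otimes(j+1)}$ and
$$W=\sum_{x\in Y}U_xU_x^T,\qquad R=\sum_{x,x'\in Y}b_{xx'}U_xU_{x'}^T,\qquad q_z=\langle U_z,RU_z\rangle\ge0 .$$
The matrix $C$ will be a bounded function of
$$H=\frac{X+X^T}2,\qquad X=\sum_{x,x'\in Y}b_{xx'}\prod_{l\le j}\langle\theta_l,u_x\rangle\prod_{l>j}\langle\theta_l,u_{x'}\rangle\;u_xu_{x'}^T .$$

For $z\in Z$, $0<\lambda\le n^{-1/3}$ and $r\in[0,1]^k$, define $v_l\in\mathbb C^n$ by
$$v_{l,i}=\frac{\hat z_i(1-\vartheta_i^2)}{2(1+\mathrm i r_lz_i\vartheta_i\tan\lambda)}\quad(i\in\Delta_l),\qquad v_{l,i}=0\quad(i\notin\Delta_l).$$
Its coordinates are independent and bounded by $n^{-1/2}$. Their means are $(\omega+O(\lambda))\hat z_i$, where $\omega=1/(3k+9)$. By Hoeffding's inequality, there is an event $\Omega$ of probability $1-O(e^{-cn^{1/3}})$ on which $|\Delta_0|\ge cn$ and, for all $l$ and all $x\in Y$,
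$$\langle v_l,u_x\rangle=\omega a_{zx}+O(n^{-1/3}),\qquad\langle z',u_x\rangle,\ \langle z'',u_x\rangle=3\omega a_{zx}+O(n^{-1/3}).\tag{12}$$

Put $w_x=a_{zx}^{2h}+1/N$. By (11), $\sum_{x\in Y}w_x\le2\mu$. Since $n^{-2h/3}\le1/N$, a product of at least $2h$ factors of the form $O(|a_{zx}|+n^{-1/3})$ is $O(w_x)$.

For nonempty $J\subset[k]=\{1,\dots,k\}$, let $X_J$ and $H_J$ be obtained from $X$ and $H$ by replacing $\theta_l$ with $v_l$ for all $l\in J$. Put $\mathcal N_J=(\mathbb E\,\mathbf 1_\Omega\|H_J\|^k)^{1/k}$.

**Lemma 2.5.** *Let $n^{-1/4}\le\beta\le1/4$ and $n^{-A}\le\rho\le1$. Suppose that, for all $z,\lambda,r$ as above,*

(a) *$\|R\|\le\rho$ and $R^2\preceq\beta^2W/L$;*

(b) *$n^{-1/3}\sum_{x,x'}|b_{xx'}|w_xw_{x'}\lesssim\beta\rho$;*

(c) *$\prod_{J\in\mathcal P}\mathcal N_J\lesssim\beta\rho$ for every partition $\mathcal P$ of $[k]$ into at least two parts.*

*Then*
$$\sum_{z\in Z}q_z\lesssim\beta^{-1}\sqrt{\nu/p}\,\|D\|_p+\beta\rho N .\tag{13}$$

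*Proof.* Take $C=\tau\sin H$ with $\tau=\beta\sqrt{p/\nu}$. The range of $H$ lies in the span of the $u_x$, so (6) holds. Put $\Psi(H)=\Phi(\tau\sin H)$.

The range $\lambda>n^{-1/3}$ contributes $O(e^{-cn^{1/3}})$ to (3) and (7). Errors of this size are negligible compared with $\tau\beta\rho$. So we fix $z$ and $\lambda\le n^{-1/3}$.

**Step 1.** We integrate by parts. We have
$$f_l(\theta_l)-f_l(0)=\int_0^1\sum_{i\in\Delta_l}\vartheta_i(\partial_if_l)(r_l\theta_l)\,dr_l ,$$
and $\partial_if_l$ does not depend on $\vartheta_i$. Apply the identity $\mathbb E[\vartheta_i\varphi(\vartheta_i)]=\frac12\mathbb E[(1-\vartheta_i^2)\varphi'(\vartheta_i)]$ in each block in turn. In the block $\Delta_l$ this produces the factor $\mathrm i\sqrt n\tan\lambda\,f_l(r_l\theta_l)$ and a derivative of $\Psi(H)$ in the direction $v_l$. Since $H$ is multilinear, the chain rule gives
$$F_z=(\mathrm i\sqrt n\tan\lambda)^k\int_{[0,1]^k}\mathbb E\Big[\cos^{|\Delta_0|}\!\lambda\prod_lf_l(r_l\theta_l)\sum_{\mathcal P}d^{|\mathcal P|}\Psi(H)[H_J:J\in\mathcal P]\Big]dr,\tag{14}$$
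where $\mathcal P$ runs over all partitions of $[k]$.

If $H$ is real symmetric and $M$ is complex with $\|M\|\le1/2$, then $\|\sin(H+M)\|\le e^{1/2}<2$. By (8) and Cauchy's estimates,
$$|d^m\Psi(H)[M_1,\dots,M_m]|\lesssim\tau\xi^2\prod_i\|M_i\|,\qquad m\le k.\tag{15}$$

All $\|H_J\|$ are bounded by a power of $n$, so the complement of $\Omega$ contributes negligibly to $\mathcal I[F_z]$. On $\Omega$, the factor preceding the sum over $\mathcal P$ has modulus at most $e^{-c\xi^2}$. By (c) and Hölder's inequality, the partitions with at least two parts contribute to $F_z$ at most
$$O\big(\tau\beta\rho\,\xi^{k+2}e^{-c\xi^2}\big).\tag{16}$$

**Step 2.** The remaining term is $d\Psi(H)[H_{[k]}]$. Put
$$M_z=\sum_{x,x'}b_{xx'}a_{zx}^ja_{zx'}^j\,u_xu_{x'}^T .$$
Its quadratic form at a real vector $v$ is that of $R$ at $u_z^{\otimes j}\otimes v$. Hence $\|M_z\|\le\rho$. Replacing the factors in (12) one at a time and using (b), we get on $\Omega$
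$$\|H_{[k]}-\omega^kM_z\|\lesssim\beta\rho,\qquad\langle z',M_zz''\rangle=9\omega^2q_z+O(\beta\rho).\tag{17}$$

The derivative of the sine at $H$ in the direction $M_z$ is
$$\widetilde M=\frac12\sum_\pm\int_0^1e^{\pm\mathrm i\alpha H}M_z\,e^{\pm\mathrm i(1-\alpha)H}\,d\alpha .$$
The exponentials are unitary. Therefore $\|\widetilde M\|\le\rho$ and
$$|\langle z',(\widetilde M-M_z)z''\rangle|\le\rho\,(|Hz'|+|Hz''|).$$
By (8) and Cauchy's estimates, $d\Phi(C)$ differs from $\Phi_1$ by $O(\tau\xi^2)$ in norm. Combining these facts with (9), (15), (17) and $\tau\le\beta$, we obtain on $\Omega$
$$\begin{aligned}d\Psi(H)[H_{[k]}]={}&\tfrac{18}\pi\omega^{k+2}\tau q_z(\mathrm i\sqrt n\tan\lambda)^2\cos^{|\Delta'|+|\Delta''|}\!\lambda\\&+O\big(\tau\rho\,\xi^2(\beta+|Hz'|+|Hz''|)\big).\end{aligned}\tag{18}$$

**Step 3.** Condition on the blocks, and let $v$ be a fixed real vector with $|v|\le1$. The vector $X^Tv$ is multilinear in the $\theta_l$. Its coefficient tensor is a restriction of $R(1\otimes v)$, the contraction of $R$ with $v$ in one index. By orthogonality of the monomials and (a),
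$$\mathbb E|X^Tv|^2\le\operatorname{tr}\big((1\otimes v)^TR^2(1\otimes v)\big)\le\frac{\beta^2}L\sum_{x\in Y}\langle u_x,v\rangle^2\le\beta^2 .$$
The same holds for $Xv$. Thus $\mathbb E|Hz'|$ and $\mathbb E|Hz''|$ are at most $\beta$, and the error in (18) also contributes (16) to $F_z$.

Given the blocks, the variables $f_l(r_l\theta_l)$ are independent with means $\cos^{|\Delta_l|}\lambda$. So the main term of $F_z$ is $\frac{18}\pi\omega^{k+2}\tau q_z(\mathrm i\sqrt n\tan\lambda)^{k+2}\cos^n\lambda$. By (3) and (7),
$$\Lambda(C)=\tfrac{18}\pi\omega^{k+2}\kappa_{k+2}\,\tau\sum_zq_z+O(\tau\beta\rho N).$$
Lemma 2.3 now gives (13). ∎

To verify (c) we use a standard estimate. Let $M$ be a complex matrix that is linear in each of $m\le k$ of the vectors $\theta_l$, the blocks being fixed. Its coefficients form a tensor with $m+2$ indices. A *flattening* is a matrix obtained by joining each of the $m$ extra indices to the row index or to the column index. Let $\sigma$ be the largest norm of a flattening, and let $\mathsf f$ be the Euclidean norm of the tensor.

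**Lemma 2.6** (Iterated noncommutative Khintchine inequality; [11, 12]). *For $k\ge4$,*
$$(\mathbb E\|M\|^k)^{1/k}\lesssim\sqrt{\sigma\mathsf f}\le\mathsf f .$$

*Proof.* Lust-Piquard's inequality states that, for independent uniform signs $\epsilon_i$ and the Schatten norm $S_k$,
$$\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|_{S_k}^k\lesssim\Big\|\Big(\sum_iM_iM_i^*\Big)^{1/2}\Big\|_{S_k}^k+\Big\|\Big(\sum_iM_i^*M_i\Big)^{1/2}\Big\|_{S_k}^k .$$
Conditioning on $|\vartheta_i|$ extends it to the variables $\vartheta_i$. The two norms on the right are those of the block row and the block column formed by the $M_i$. Iterating, we bound $\mathbb E\|M\|^k$ by a constant times the sum of $\|\cdot\|_{S_k}^k$ over all flattenings. Each term is at most $\sigma^{k-2}\mathsf f^2$, and $\sigma\le\mathsf f$. ∎

When estimating $\mathcal N_J$, we condition on the blocks and on $\theta_l$, $l\in J$. This fixes the vectors $v_l$, $l\in J$. We may assume that they satisfy (12), since otherwise $\Omega$ fails. We then apply Lemma 2.6 in the remaining $\theta_l$. We may ignore the restriction of $u_x$ to the blocks, as restriction does not increase $\sigma$ or $\mathsf f$.

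Our first application of Lemma 2.5 excludes large clusters.

**Lemma 2.7.** *For $0<\gamma\le1/A$ there is $h=h(A,\gamma)$ such that, if $K$ is large, some $(h,L^\gamma)$-sparse set contains all but $O_\gamma(NL^{-\gamma/12})$ points of $Z$.*

*Proof.* The whole code is $(\lceil2A\rceil,L)$-sparse. Suppose that $Y$ is $(h,\mu)$-sparse with $\mu\ge L^\gamma$. Choose an even $k\ge10h/\gamma$ with $|\kappa_{k+2}|\gtrsim1$, and put
$$\beta=L^{-\gamma/6},\qquad b=\frac{\beta}{\sqrt{L\mu}}\cdot\mathrm{Id},\qquad\rho=\beta\sqrt{\mu/L}\le\beta .$$
Condition (a) holds because $\|W\|\le\mu$ by (10). Condition (b) holds because $\sum w_x^2\le4\mu$.

For (c), the coefficient tensor of $H_J$ is
$$\frac\beta{\sqrt{L\mu}}\sum_{x\in Y}c_xu_x^{\otimes(k+2-|J|)},\qquad c_x=\prod_{l\in J}\langle v_l,u_x\rangle .$$
If $|J|\ge2h$, then $\sum|c_x|\lesssim\mu$, so $\mathcal N_J\lesssim\rho$. If $|J|<2h$, we use $|c|^2\le L$ and (10) to get $\mathcal N_J\lesssim\beta$. This proves (c) for partitions that have a part of size at least $2h$. Any other partition has at least $5/\gamma$ parts, and $\beta^{5/\gamma}\le\beta^2L^{-1/2}\le\beta\rho$.

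Here $\sum_zq_z=\beta(L\mu)^{-1/2}\sum_{x\in Y}\mu_{k+2}(x)$. So (13) and (5) give
$$\frac1N\sum_{x\in Y}\mu_{k+2}(x)\lesssim\beta^{-2}\sqrt\mu+\beta\mu\le2\beta\mu .$$
By Markov's inequality, deleting $O(N\sqrt\beta)$ points leaves a $(k+2,\mu L^{-\gamma/12})$-sparse set. After at most $\lceil12/\gamma\rceil$ such steps we have $\mu\le L^\gamma$. All exponents used are bounded in terms of $A$ and $\gamma$, and sparseness is preserved when $h$ or $\mu$ is increased. ∎

The second application uses a nondiagonal matrix $b$. It compensates for the small clusters that remain, which would otherwise cost a small power of $L$.

*Completion of the proof of Theorem 2.1.*

**Step 1.** We choose the parameters. Let $h_0=h(A,1/A)$ and
$$\gamma=\frac1{48h_0},\qquad h=h(A,\gamma),\qquad\mu=L^\gamma .$$
By Lemmas 2.4 and 2.7, we can fix $K$ so that there is a set $Y$ of at least $N/2$ points which is both $(h_0,L^{1/4})$-sparse and $(h,\mu)$-sparse, and on which $|u_x|^2\ge1/2$.

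Choose $k=2j\ge h/\gamma$ with $|\kappa_{k+2}|\gtrsim1$. Let $\Gamma$ be the Gram matrix of the vectors $U_x$, $x\in Y$. For a small constant $\beta$, put
$$\rho=\beta/\sqrt L,\qquad b=\rho(1+\Gamma)^{-1}.$$
Then $R=\rho W(1+W)^{-1}$, which gives (a). Condition (b) holds since $|b_{xx'}|\le\rho$ and $n^{-1/3}\mu^2\le n^{-1/4}$.

The function $w/(1+w)$ is operator monotone, and $W\succeq U_xU_x^T$ for $x\in Y$. Hence $q_x\ge\rho|U_x|^4/2$ for $x\in Y$, and
$$\sum_zq_z\ge2^{-k-4}\rho N .\tag{19}$$

**Step 2.** We bound flattenings. Let $\tilde b$ be any complex $Y\times Y$ matrix. Let $m_1,\dots,m_4$ be nonnegative integers with $m_1,m_4\ge1$, $m_1+m_2\ge2h$ and $m_3+m_4\ge2h$. We claim that
$$\Big\|\sum_{x,x'}\tilde b_{xx'}\big(u_x^{\otimes m_1}\otimes u_{x'}^{\otimes m_3}\big)\big(u_x^{\otimes m_2}\otimes u_{x'}^{\otimes m_4}\big)^T\Big\|\le\mu\sqrt L\,\|\tilde b\| .\tag{20}$$
One of $m_1,m_2$ and one of $m_3,m_4$ is at least $h$. By (10), we may replace the two corresponding families by orthonormal families at the cost of a factor $\mu$. Call the other two families $\alpha_x$ and $\alpha'_{x'}$. Every row and column of $\tilde b$ has Euclidean norm at most $\|\tilde b\|$.

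Suppose that both orthonormal families are on the row side. The image of a unit vector, written as a matrix $V$, has squared norm
$$\sum_{x,x'}|\tilde b_{xx'}|^2|\langle\alpha_x,V\alpha'_{x'}\rangle|^2\le\|\tilde b\|^2\sum_{x'}|V\alpha'_{x'}|^2\le L\|\tilde b\|^2,$$
because $m_4\ge1$. The column side is treated in the same way, using $m_1\ge1$.

Suppose that they are on opposite sides. We must then bound
$$\sum_{x,x'}\tilde b_{xx'}\langle V_x,\alpha'_{x'}\rangle\langle V'_{x'},\alpha_x\rangle,\qquad\text{where }\sum_x|V_x|^2=\sum_{x'}|V'_{x'}|^2=1 .$$
If both remaining exponents are zero, the modulus is at most $\|\tilde b\|$. Otherwise suppose, by symmetry, that the exponent of $\alpha_x$ is positive. The Cauchy–Schwarz inequality gives the bound
$$\Big(\sum_{x,x'}|\tilde b_{xx'}|^2|V_x|^2\Big)^{1/2}\Big(\sum_{x,x'}|\langle V'_{x'},\alpha_x\rangle|^2\Big)^{1/2}\le\sqrt L\,\|\tilde b\| .$$
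This proves (20).

**Step 3.** We estimate $\mathcal N_J$. Let $J$ have $m$ elements $l\le j$ and $m'$ elements $l>j$. Transposing if necessary, assume that $m\ge m'$, so $m\ge1$. Let $c_x$ and $c'_x$ be the products of $\langle v_l,u_x\rangle$ over these two groups. Their moduli are at most $1$. The coefficient tensor of $X_J$ is
$$\sum_{x,x'}c_xb_{xx'}c'_{x'}\;u_x^{\otimes(j+1-m)}\otimes u_{x'}^{\otimes(j+1-m')}.$$

First let $m\ge2h$, so that $\sum|c_x|\lesssim\mu$. For each $x$, the tensor $\sum_{x'}b_{xx'}c'_{x'}u_{x'}^{\otimes(j+1-m')}$ has norm $O(\mu\rho)$. This follows from the triangle inequality if $m'\ge2h$, and from (10) otherwise. Thus $\mathsf f\lesssim\mu^2\rho$.

Now let $m<2h$. Put $\delta=\mu^{-6}=L^{-1/(8h_0)}\ge n^{-1/3}$, and split the sum over $x$ according to whether $|a_{zx}|>\delta$. For each of the two parts, (10) gives $\mathsf f\le\mu\rho|c|$, with $c$ restricted to that part.

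By (11) with $h_0$, at most $\delta^{-2h_0}L^{1/4}=L^{1/2}$ points of $Y$ have $|a_{zx}|>\delta$. For their part, $\mathsf f\le\beta\mu L^{-1/4}$.

For the other part, $|c|\le\sqrt L$ and $\max|c_x|\lesssim\delta$. Hence $\mathsf f\le\beta\mu$, and (20) with $\tilde b_{xx'}=c_xb_{xx'}c'_{x'}$ gives $\sigma\lesssim\beta\mu\delta$. Thus $\sqrt{\sigma\mathsf f}\lesssim\beta\mu^{-2}$.

Since $\mu\le L^{1/48}$, Lemma 2.6 yields
$$\mathcal N_J\lesssim\beta\mu^{-2}\ \text{ for all nonempty }J,\qquad\mathcal N_J\lesssim\mu^2\rho\ \text{ for }|J|\ge4h .$$

**Step 4.** These bounds give (c) for every partition that has a part of size at least $4h$ and at least one more part. Any other partition has at least $k/(4h)\ge1/(4\gamma)$ parts. Its product is therefore $O(\beta^2\mu^{-1/(2\gamma)})=O(\beta\rho)$. So Lemma 2.5 applies, and by (19)
$$\rho N\lesssim\beta^{-1}\sqrt{\nu/p}\,\|D\|_p+\beta\rho N .$$
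The implied constant does not depend on $\beta$. Fix $\beta$ so small that the last term can be absorbed. Then
$$\|D\|_p\gtrsim\beta\rho N\sqrt{p/\nu}=\beta^2K^{-1/2}\sqrt{pN},$$
and both $\beta$ and $K$ depend only on $A$. ∎

## 3. Discrepancy for codes of superpolynomial size

In this section $I=\{0,\dots,n-1\}$. We show that the constant $c_A$ must tend to zero as $A$ grows. The construction is a routine combination of random choice with Bazzi's observation [5] that typical cosets of a code with large bilateral dual distance have nearly binomial weights.

We use a consequence of Peres's noise sensitivity theorem ([14]; see [13, Sec. 5.5]). For the indicator of any half-space, the squared Walsh coefficients of degree greater than $k$ sum to $O(k^{-1/2})$, with an absolute constant.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that for every integer $k\ge1$, all sufficiently large $n$, and $n^{2k+2}\le N\le2^{n-1}$,*
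$$D_\infty(I,n,N)\le c_0\,k^{-1/4}\sqrt{nN}.$$
*Consequently, for a sequence of sizes $n\le N(n)\le2^{n-1}$, we have $D_\infty(I,n,N)\asymp\sqrt{nN}$ as $n\to\infty$ if and only if $\log N=O(\log n)$.*

*Proof.* Identify $\mathcal X_n$ with $\mathbb F_2^n$. Let $\phi_t$ be the indicator of the ball of radius $t$ about zero, with Walsh coefficients $\hat\phi_t(S)$. Take $N_0=2^m$ with $8n^k\le N_0<16n^k$, and let $V$ be the row space of a uniformly random $m\times n$ matrix.

With probability $1-o(1)$ we have $|V|=N_0$. The events $S\in V^\perp$, $S\ne\emptyset$, have probability $1/N_0$ and are pairwise independent. In particular, with probability at least $5/8$, all nonzero words of $V^\perp$ satisfy $k<|S|<n-k$.

Consider
$$\zeta_t=N_0\sum_{S\in V^\perp,\ k<|S|<n-k}\hat\phi_t(S)^2 .$$
By Peres's theorem, $\mathbb E\zeta_t=O(k^{-1/2})$. We have $\hat\phi_t(S)^2\le\binom n{|S|}^{-1}$ and $\sum_t\operatorname{Var}\phi_t=O(\sqrt n)$. Therefore
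$$\sum_t\operatorname{Var}\zeta_t\le N_0\binom n{k+1}^{-1}\sum_t\operatorname{Var}\phi_t=o(1).$$
By Chebyshev's inequality, there is a linear code $V$ of size $N_0$ such that, for all $t$,
$$\|D(V,\cdot,t)\|_2^2=N_0\zeta_t=O(N_0k^{-1/2}).$$

Form $Z_N$ from $\lfloor N/N_0\rfloor$ cosets of $V$, drawn uniformly without replacement, and fewer than $N_0$ further points. For a fixed ball, the discrepancy of a random coset has mean zero, modulus at most $N_0$, and variance $O(N_0k^{-1/2})$. Bernstein's inequality remains valid for sampling without replacement [7]. A union bound over the $n2^n$ balls gives a code with
$$D_\infty(I,Z_N)=O\big(k^{-1/4}\sqrt{nN}+nN_0\big).$$
For $N\ge n^{2k+2}$ and large $n$, the first term dominates. The last assertion of the theorem follows from this bound and Corollary 2.2. ∎

## References

[1] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

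[2] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, pp. 787–803, 2006.

[3] A. Barg, "Stolarsky's invariance principle for finite metric spaces," arXiv:2005.12995.

[4] A. Barg and M. Skriganov, "Bounds for discrepancies in the Hamming space," arXiv:2007.09721.

[5] L. Bazzi, "Weight distribution of cosets of small codes with good dual properties," arXiv:1408.5681.

[6] J. Beck, "Sums of distances between points on a sphere—an application of the theory of irregularities of distribution to discrete geometry," *Mathematika*, vol. 31, pp. 33–41, 1984.

[7] R. Bardenet and O.-A. Maillard, "Concentration inequalities for sampling without replacement," *Bernoulli*, vol. 21, pp. 1361–1385, 2015.

[8] B. Chazelle, J. Matoušek, and M. Sharir, "An elementary approach to lower bounds in geometric discrepancy," *Discrete Comput. Geom.*, vol. 13, pp. 363–381, 1995.

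[9] D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, and J. Ribeiro, "Discrepancy for random linear codes," arXiv:2606.24471.

[10] P. Gopalan, D. Kane, and R. Meka, "Pseudorandomness for concentration bounds and signed majorities," arXiv:1411.4584.

[11] U. Haagerup and G. Pisier, "Bounded linear operators between $C^*$-algebras," *Duke Math. J.*, vol. 71, pp. 889–925, 1993.

[12] F. Lust-Piquard, "Inégalités de Khintchine dans $C_p$ ($1<p<\infty$)," *C. R. Acad. Sci. Paris Sér. I*, vol. 303, pp. 289–292, 1986.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377.

[15] C. Stein, *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[17] A. L. Zabokritskiy, "Perfect codes as exact minimizers of quadratic discrepancy in $q$-ary Hamming spaces," arXiv:2608.01134.
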